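# Confirmed and Blind Updates: The Minimum Age of Information of Probe-then-Send Contention in Large Energy-Harvesting Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhao and Yang recently analyzed the Age of Information (AoI) of three probing schemes for energy-harvesting nodes that hear the outcome of each reservation but receive no acknowledgment for data. We determine how far contention protocols can improve on these schemes as the number of nodes $n$ grows. A contention protocol may use unlimited memory, but its mean load must stay bounded and individual access probabilities must become negligible, which excludes schedules. For every packet cost and total harvesting rate, we prove a lower bound on the average AoI and construct a protocol that matches it to first order. With enough energy the minimum is about $0.9718n$, against $1.665n$ for the energy-sufficient formula of the best earlier scheme. The optimum is approached by letting only the nodes that did *not* probe contend after a failed reservation. Below an explicit harvesting threshold, probing gives no first-order gain. The main step is to show that nodes cannot use the probing channel to make up for the missing acknowledgments.

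## I. Introduction

A node that lives on harvested energy pays twice for a collision: its update is lost, and so is the energy for the next one. Both losses raise the Age of Information (AoI). How much can be recovered depends on what the node learns about its own transmissions.

For one energy-harvesting (EH) source with an unlimited battery, evenly spaced updates are optimal [2]. If each update succeeds with probability $p$ and there is no feedback, the age grows by the factor $(2-p)/p$ [3], [4]. For $n$ contending nodes with feedback on data packets, threshold ALOHA attains $1.4169n$ [5] and adaptive thinning attains $en/2$ [6]. MiSTA, which adds a probing mini-slot, attains $0.9641n$ [7]. With no feedback at all, the best backoff-ALOHA protocol attains $2.156n$ [8].

Li, Zhao and Yang [1] study an EH model between these cases. A node may send a cheap probe, and a lone probe reserves the data slot. After a failed reservation the slot is opened to all charged nodes (AUC), to the probers only (RUC), or to nobody (SAFC). They derive AoI expressions and find AUC best, but give no bound for other protocols. In their model a reserved update is *confirmed*, whereas an update sent after a failed reservation is *blind*. Throughput therefore does not determine the best age. The bounds for feedback-free systems do not apply either, because the nodes jointly control one public bit per round and might use it to tell each other which blind updates collided.

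Our results hold as $n\to\infty$ for the contention protocols defined in Section II-B.

- We find the exact first-order minimum of the AoI for every packet cost and harvesting rate (Theorem 1). The lower bound allows memory, clocks, identities and signalling through probes.
- We approach this minimum with a fourth rule, *non-probing nodes competition* (NPC). With enough energy it is 42% below the energy-sufficient AUC formula of [1], and within 1% of MiSTA, which needs acknowledgments.
- We give the exact harvesting threshold below which probing stops helping.

Some restriction to contention is necessary. With enough energy a round-robin schedule has age $(n+1)/2$, and feedback can be used to acquire such a schedule [9].

The lower bound adapts the dependence-balance idea of Hekstra and Willems [10] and the information bound on selection bias of Russo and Zou [11] and Xu and Raginsky [12].

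## II. System Model

### A. Network Configuration

The network is that of [1]. In each round, each of $n$ nodes independently harvests one energy unit with probability $\xi$. Batteries are unlimited and start empty. A probe costs one unit, and a freshly sampled packet costs $M\ge1$ units.

After the probing phase of round $t$, the access point broadcasts $Y_t=1$ if exactly one node probed, and $Y_t=0$ otherwise. If $Y_t=1$, the prober sends a packet and nobody else does. If $Y_t=0$, any node may *fall back*, that is, send a packet, which is delivered if it is the only one. There is no other feedback. We fix $M$ and let $n\to\infty$ with
$$n\xi\to x\in(0,\infty].$$

### B. Transmission Protocols

Node $j$ has a private seed $\omega_j$ containing its coins and energy arrivals. The seeds are independent. In round $t$ the node chooses an affordable *plan*, as a causal function of $\omega_j$ and $Y^{t-1}$:

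- $\varnothing$: stay idle;
- $\mathsf a$: probe, and fall back if $Y_t=0$;
- $\mathsf b$: probe, and do not fall back;
- $\mathsf h$: do not probe, but fall back if $Y_t=0$.

If $Y_t=0$, its *action* $X_{j,t}$ equals its plan. If $Y_t=1$, the prober's action is $\mathsf{res}$ and all other actions are $\varnothing$. Let $X^t$ collect all actions up to round $t$.

A value of $X^{t-1}$ fixes $Y^{t-1}$ and then constrains each seed separately. Hence the plans in round $t$ are independent given $X^{t-1}$. Moreover, the conditional probabilities $a_{j,t},b_{j,t},h_{j,t}$ of the plans $\mathsf a,\mathsf b,\mathsf h$ depend only on node $j$'s own past actions and on $Y^{t-1}$. Their sums over $j$ are the *loads* $A_t,B_t,H_t$. Put
$$r_{j,t}=a_{j,t}+b_{j,t}+h_{j,t},\qquad \Lambda_t=\sum_j r_{j,t},\qquad v_t=\sum_j r_{j,t}^2,$$
and write $\langle Z_t\rangle=\limsup_T \frac1T\sum_{t\le T}\mathbb E Z_t$.

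**Definition.** A family of protocols indexed by $n$ is a *contention protocol* if $\langle\Lambda_t\rangle=O(1)$ and $\langle v_t\rangle\to0$.

The second condition follows from the first whenever access probabilities are uniformly $o(1)$. For finite $x$, AUC, RUC and SAFC are contention protocols for every choice of their parameters, even large ones (Appendix E).

### C. Performance Metric

Let $S_{j,t}$ indicate a delivery by node $j$ in round $t$. The age satisfies $\Delta_j(1)=1$ and $\Delta_j(t+1)=1+(1-S_{j,t})\Delta_j(t)$. The network-average AoI is
$$\bar\Delta=\mathbb E\Big[\limsup_{T\to\infty}\frac1{nT}\sum_{j=1}^n\sum_{t=1}^T\Delta_j(t)\Big].$$

## III. Analysis

### A. Unified Analysis

A blind update with success probability $p$ will count as
$$\varphi(p)=\frac p{2-p}$$
of a confirmed one. For equal success probabilities the next lemma corresponds to the bounds in [3], [4]. Its general form is closely related to the magnitude of a finite subset of the line [13].

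**Lemma 1.** *Let $p_t\in[0,1]$, $\beta_1=1$ and $\beta_{t+1}=1+(1-p_t)\beta_t$. Then*
$$\sum_{t=1}^N\beta_t\ge\frac{N^2}{2\big(1+\sum_{t\le N}\varphi(p_t)\big)}.$$

*Proof.* Replace $p_N$ by $1$, so that $\beta_{N+1}=\beta_1$. This raises $\sum\varphi(p_t)$ by at most one. Telescoping gives $\sum p_t\beta_t=N$ and $\sum p_t(2-p_t)\beta_t^2=2\sum\beta_t-N$. Now apply Cauchy–Schwarz. ∎

Suppose that probes have Poisson load $G$, and that non-probers fall back with Poisson load $H$. Let
$$s(G)=Ge^{-G},\qquad w(H)=H\varphi(e^{-H})=\frac H{2e^H-1}.$$
With $s=s(G)$, the weighted number of updates and the energy spent per round are
$$R(G,H)=s+(1-s)w(H),\qquad \mathcal E(G,H)=G+M\big(s+(1-s)H\big).$$
Define
$$W(x)=\max\{R(G,H):G,H\ge0,\ \mathcal E(G,H)\le x\}.\tag{1}$$
For $\mu\in[0,1]$, let
$$\psi(\mu)=\max_H\,[w(H)-\mu H],\qquad \Psi(\mu)=\max_{G,H}\,[R-\mu\mathcal E/M].$$
Finally, let $H^*\approx0.7680$ be the positive root of $2e^H(1-H)=1$, and put $x_s=\mathcal E(1,H^*)\approx1+0.8534M$.

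**Lemma 2.** *The maximum $\Psi(\mu)$ is attained at a unique pair $(G_\mu,H_\mu)$, where $w'(H_\mu)=\mu$. If $M(1-\mu-\psi(\mu))\le\mu$, then $G_\mu=0$. Otherwise $G_\mu\in(0,1]$ solves*
$$M\big(1-\mu-\psi(\mu)\big)(1-G)e^{-G}=\mu.$$
*For $x\ge x_s$ take $\mu=0$. For $x<x_s$ there is a $\mu\in(0,1)$ with $\mathcal E(G_\mu,H_\mu)=x$. In both cases, with $0\cdot\infty=0$,*
$$W(x)=R(G_\mu,H_\mu)=\Psi(\mu)+\mu x/M.$$

*Proof.* Deferred to Appendix A. ∎

A general protocol may also let probers fall back. For Poisson loads $A,B,H$ and $G=A+B$, the actions $\mathsf a$ and $\mathsf h$ succeed with probabilities
$$p_{\mathsf a}=e^{-A-H}\frac{1-e^{-B}}{1-e^{-G}},\qquad p_{\mathsf h}=e^{-A-H}\frac{1-s(B)}{1-s(G)},\tag{2}$$
where $p_{\mathsf a}=0$ if $G=0$. Given a failed reservation, the mean number of actions $\mathsf a$ is $A\ell(G)$, where $\ell(G)=(1-e^{-G})/(1-s(G))$. The next lemma shows that these actions bring no gain.

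**Lemma 3.** *Let $F(p)=(\varphi(p)-\mu)^+$. For all $A,B,H\ge0$,*
$$(1-\mu)s(G)+(1-s(G))\big[A\ell(G)F(p_{\mathsf a})+HF(p_{\mathsf h})\big]-\mu G/M\le\Psi(\mu).\tag{3}$$

*Proof.* Deferred to Appendix A. ∎

We now connect these formulas to an arbitrary protocol. Fix $\gamma\in(0,1]$ and an integer $L\ge1$. Let the $\theta_t$ be i.i.d. uniform on $\{0,\frac1n,\dots,\frac{n-1}n\}$ and independent of the seeds. Round each load $Z\in\{A,B,H\}$ to
$$\hat Z_t=\gamma\lceil Z_t/\gamma+\theta_t\rceil\in[Z_t,Z_t+2\gamma).$$
Let $\hat p_{\mathsf a},\hat p_{\mathsf h}$ be (2) at the rounded loads. Set $p_{j,t}$ equal to $1$, $\hat p_{\mathsf a}$ or $\hat p_{\mathsf h}$ when $X_{j,t}$ is $\mathsf{res}$, $\mathsf a$ or $\mathsf h$, respectively, and to $0$ otherwise.

Cut time into blocks of $N=Ln$ rounds. Define a *true* age $\alpha$ and a *nominal* age $\beta$, both equal to $1$ in the first round of each block, by
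$$\alpha_{j,t+1}=1+(1-S_{j,t})\alpha_{j,t},\qquad \beta_{j,t+1}=1+(1-p_{j,t})\beta_{j,t}.$$
Below, $C$ denotes constants that depend at most on the bound for $\langle\Lambda_t\rangle$. The term $o(1)$ refers to $n\to\infty$ with $\gamma$ and $L$ fixed.

**Lemma 4.** *Every contention protocol satisfies*
$$\Big\langle\sum_j\varphi(p_{j,t})\Big\rangle\le W(x)+C\sqrt\gamma+o(1),\tag{4}$$
$$\Big\langle\frac1n\sum_j(\beta_{j,t}-\alpha_{j,t})\Big\rangle\le L^2n\big(C\gamma^{1/4}+o(1)\big).\tag{5}$$

*Proof.* Deferred to Appendices B and C. ∎

A node that knew which blind updates had failed could repeat just those, and so push $\alpha$ below $\beta$. Inequality (5) says that no use of the probing channel achieves this.

For the matching construction, take $G\in[0,1]$, $H\in(0,1]$ and $\epsilon\in(0,\frac12)$. Write $s=s(G)$ and $R=R(G,H)$. The protocol **NPC** works as follows.

1. Time is divided into windows of $m=\lfloor\sqrt n\rfloor$ rounds. Let $P_1=\lceil n/(Rm)\rceil$ and $P_2=\lceil n\varphi(e^{-H})/(Rm)\rceil$. An epoch consists of $P_1P_2$ windows.
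2. In each epoch, a node independently becomes a *prober* with probability $s/R$, and a *fallback node* otherwise. It wakes in every $P_1$-th or every $P_2$-th window, respectively, with a uniformly random phase.
3. Consider round $i=0,\dots,\lfloor(1-\epsilon)m\rfloor-1$ of a window, and an awake node that has not yet sent a packet in that window. A prober chooses $\mathsf b$ with probability $e^G/(m-i)$. A fallback node chooses $\mathsf h$ with probability $1/((1-s)(m-i))$.
4. In all other cases, and whenever it holds fewer than $M+1$ units, a node is idle.

NPC needs the value of $n$ and a common round counter, but no identities.

**Lemma 5.** *If $\mathcal E(G,H)\le x$, then NPC is a contention protocol and*
$$\limsup_n\frac{\bar\Delta}n\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac1{2R(G,H)}.$$

*Proof.* Deferred to Appendix D. ∎

**Theorem 1.** *In the model of Section II, fix $M$ and let $n\xi\to x\in(0,\infty]$. Every contention protocol satisfies*
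$$\liminf_{n\to\infty}\frac{\bar\Delta}n\ge\frac1{2W(x)}.$$
*NPC with the loads of Lemma 2 approaches this bound as $\epsilon\to0$.*

*Proof.* Apply Lemma 1 to every node and block. Jensen's inequality and (4) show that the long-run mean of $\beta_{j,t}$, over nodes and time, has lower limit at least
$$\frac{Ln}{2\big(1+L(W(x)+C\sqrt\gamma+o(1))\big)}.$$
Since $\alpha_{j,t}\le\min\{\Delta_j(t),N\}$, the reverse Fatou lemma gives $\bar\Delta\ge\langle\frac1n\sum_j\alpha_{j,t}\rangle$. Apply (5), and let $n\to\infty$, then $\gamma\to0$, then $L\to\infty$. The second claim is Lemma 5. ∎

### B. Case Studies

*1) Abundant energy.* Taking $\mu=0$ and using $w(H^*)=1-H^*$ gives a closed form.

**Corollary 1.** *If $x\ge x_s$, and in particular if $\xi$ is fixed, the infimum of $\liminf\bar\Delta/n$ over contention protocols is*
$$\frac1{2\big(1-(1-e^{-1})H^*\big)}\approx0.9718.$$

The energy-sufficient AUC formula [1, Eq. (30)], optimized over its parameters, is asymptotic to $n/(2e^{-1}-e^{-2})\approx1.665n$. That optimum uses fallback load $1$, which maximizes throughput. The age-optimal fallback load is $H^*<1$.

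*2) Scarce energy.* Since $\psi'(\mu)=-H_\mu>-1$, the function $M(1-\mu-\psi(\mu))-\mu$ is strictly decreasing. Let $\mu_c\in(0,1)$ be its root, and put $x_c=MH_{\mu_c}$.

**Corollary 2.** *Contention protocols that never probe can approach the bound of Theorem 1 if and only if $x\le x_c$. Those that never fall back cannot approach it for any $x$. As $M\to\infty$, $x_c\to1/4$.*

*Proof.* If $\mu\ge\mu_c$, then $G_\mu=0$ and $\mathcal E=MH_\mu\le x_c$. If $\mu<\mu_c$, then $G_\mu>0$ and $\mathcal E>MH_\mu>x_c$. So NPC sends no probes when $x\le x_c$.

For a protocol without probes, estimate (8) of Appendix B holds with $\psi(\mu)$ in place of $\Psi(\mu)$, because $\hat p_{\mathsf h}\le e^{-\hat H}$. For $x>x_c$, uniqueness in Lemma 2 gives $\psi(\mu)<\Psi(\mu)$, so the resulting lower bound is strictly larger.

Without fallback, $\Psi(\mu)$ is replaced by $\max_G[(1-\mu)s(G)-\mu G/M]$. This is strictly smaller because $\psi(\mu)>0$.

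Finally, $\psi(\mu)\le(1-\mu)/e$ (Appendix A) forces $\mu_c\to1$ as $M\to\infty$. There $\mu=1-4H_\mu+O(H_\mu^2)$ and $\psi=O(H_\mu^2)$, so $4MH_{\mu_c}\to1$. ∎

Reference [1] concludes that reservation becomes preferable as energy grows scarce. For optimized contention in large networks, Corollary 2 shows that the advantage ends at $x_c$.

**Remark 1.** If the probing phase lasts $\delta$ data slots, ages in physical time are multiplied by $1+\delta$. With abundant energy, the mini-slot pays for itself exactly when $\delta<W(\infty)/w(H^*)-1\approx1.218$.

## IV. Numerical Results

The table evaluates Lemma 2 at $M=7$, the value used in [1], for which $x_c\approx0.239$ and $x_s\approx6.97$. The last column is the optimum without probes, $1/(2w(\min\{x/M,H^*\}))$, which follows from the same proofs with $G=0$. The entries are large-network limits, not simulations.

| $x$ | $G$ | $H$ | minimum $\bar\Delta/n$ | without probes |
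|---|---|---|---|---|
| 0.20 | 0 | 0.029 | 18.51 | 18.51 |
| 1.59 | 0.190 | 0.050 | 2.56 | 3.33 |
| 3.08 | 0.491 | 0.100 | 1.40 | 2.39 |
| 4.09 | 0.726 | 0.200 | 1.13 | 2.21 |
| 5.03 | 0.875 | 0.360 | 1.03 | 2.16 |
| $\ge x_s$ | 1 | 0.768 | 0.972 | 2.156 |

The last column saturates at the constant found in [8] for backoff-ALOHA. Just above $x_c$, extra energy goes mainly to reservations. The fallback load becomes substantial only when the probing load is near one.

## V. Conclusion

We determined the first-order minimum AoI of contention protocols in the EH probing model without acknowledgments. It equals $n/(2W)$, where $W$ counts confirmed updates in full and blind updates with weight $p/(2-p)$. Opening the slot after a failed reservation is always useful, and it suffices to open it to the nodes that did not probe. Finite-size corrections and finite batteries remain open.

## Appendix A

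The function $F$ is convex and nondecreasing, with $F(0)=0$ and $F(1)=1-\mu$. Hence $F(cp)\le cF(p)$ for $c\in[0,1]$, and
$$\psi=\max_{Z\ge0}ZF(e^{-Z})\le(1-\mu)/e.\tag{6}$$

*Proof of Lemma 2.* The derivative
$$w'(H)=\frac{2e^H(1-H)-1}{(2e^H-1)^2}$$
decreases strictly from $1$ to $0$ on $[0,H^*]$ and is negative afterwards. This determines $H_\mu$. It remains to maximize $\psi+(1-\mu-\psi)s(G)-\mu G/M$ over $G$. For $\mu=1$ the maximizer is $0$. For $\mu<1$ the coefficient of $s$ is positive by (6), and $s$ is strictly concave on $[0,1]$ and decreasing afterwards. This determines $G_\mu$.

Both loads are continuous in $\mu$, so $\mathcal E(G_\mu,H_\mu)$ moves continuously from $x_s$ to $0$. For the chosen $\mu$, every feasible pair in (1) has $R\le\Psi(\mu)+\mu x/M$, with equality at $(G_\mu,H_\mu)$. ∎

*Proof of Lemma 3.* The case $G=0$ follows from (6), so let $G>0$. The function $\ell(y)$ is the derivative of $\ln(e^y-y)$, and $\ell'(y)$ has the sign of $(2-y)e^y-1$. Thus $\ell$ increases up to a point beyond $1.8$ and then decreases. With $z=\int_B^G\ell$, formula (2) reads
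$$p_{\mathsf h}=e^{-H-z},\qquad p_{\mathsf a}=p_{\mathsf h}\,\ell(B)/\ell(G).$$

Suppose first that $\ell(B)\le\ell(G)$. Then $z\ge A\ell(B)$, so
$$A\ell(G)F(p_{\mathsf a})\le A\ell(B)F(p_{\mathsf h})\le zF(p_{\mathsf h}).$$
The bracket in (3) is at most $(H+z)F(e^{-H-z})\le\psi$, which proves (3).

Suppose now that $\ell(B)>\ell(G)$. Then $G$ lies beyond the mode, so $G>1.8$, $(2-G)e^G\le1$ and $z\ge A\ell(G)$. Put
$$u=e^{-G},\qquad A'=\frac A{1-u},\qquad c=\frac{(1-u)^2}{1-s(G)}.$$
The inequality $(2-G)e^G\le1$ is equivalent to $c\ge1$, and $A\ell(G)=cA'$. Hence $p_{\mathsf h}\le e^{-H-A'}$. Convexity gives $e^{-A}\le u+(1-u)e^{-A'}$, so also
$$p_{\mathsf a}=e^{-H}\frac{e^{-A}-u}{1-u}\le e^{-H-A'}.$$
The bracket is therefore at most $c\psi$, and the left side of (3) is at most $(1-\mu)s(G)+(1-u)^2\psi-\mu/M$.

The choice $G=1$ shows that $\Psi\ge(1-\mu)/e+(1-1/e)\psi-\mu/M$. By (6), it suffices to check that $(1-u)^2+e\,s(G)\le2-1/e$. The left side equals $1+(eG-2)u+u^2$. It decreases for $G\ge1.8$, and at $1.8$ it is below $1.51<2-1/e$. ∎

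## Appendix B

We compare each node with a reference chain and then prove (4). Let $U_t=(\theta_t,\hat A_t,\hat B_t,\hat H_t,Y_t)$, which takes finitely many values. Call $\zeta_{j,t}=(X_{j,t},S_{j,t})$ the *outcome* of node $j$. Dropping the index $t$, put
$$g_j=a_j+b_j,\qquad G=A+B,\qquad \hat G=\hat A+\hat B.$$
Let $\ell_j=\ell(\hat G)$ if $r_j\le\frac12$, and $\ell_j=1$ otherwise. The function $\ell$ is Lipschitz, with $0\le\ell\le2$.

**The reference chain.** Fix a sequence $u$ of values of $U$. Evaluate $a_j,b_j,h_j$ on the chain's own past actions and the feedback in $u$, setting them to zero on impossible histories. The next outcome has the following law $k_j$.

- If $y_t=1$, the action is $\mathsf{res}$ with probability $\min\{1,g_j/\hat G\}$, read as $0$ if $\hat G=0$.
- If $y_t=0$, the actions $\mathsf a,\mathsf b,\mathsf h$ have probabilities $\ell_ja_j$, $\ell_jb_j$, $h_j$.
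- The remaining probability goes to $\varnothing$.
- Given the action, the delivery indicator is a fresh Bernoulli$(p_{j,t})$ variable.

**The one-round error.** In the real network, condition on $X^{t-1}$ and $\theta_t$. Let $\pi_y=\mathbb P(Y_t=y)$ and $\rho=\pi_1$. Each non-idle outcome $\zeta$ determines a value $y(\zeta)$ of $Y_t$. Summing over nodes and non-idle outcomes, we claim that
$$e_t:=\sum_{j,\zeta}\big|\mathbb P(\zeta_j=\zeta)-\pi_{y(\zeta)}k_j(\zeta)\big|\le C\big(v+v^{1/4}+\sqrt\gamma\,(1+\Lambda)\big).\tag{7}$$

By [14], a sum of independent Bernoulli$(g_j)$ variables is within total variation distance $\min\{1,1/G\}\sum g_j^2$ of Poisson$(G)$. Let $\nu_j$ be the probability that no node other than $j$ probes. It is within $g_j$ of the probability that nobody probes. Hence
$$|\rho-s(G)|\le\min\{1,1/G\}\,v,\qquad \sum_jg_j|\nu_j-e^{-G}|\le2v.$$

First ignore the delivery indicators.

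- For $\mathsf{res}$, using $\rho\le G$, the error is
$$\sum_jg_j|\nu_j-\rho/\hat G|\le3v+\rho(1-G/\hat G)\le3v+4\gamma.$$
- For $\mathsf a$ and $\mathsf b$, using $1-e^{-G}=(1-s(G))\ell(G)$, the error is
$$\sum_jg_j|1-\nu_j-(1-\rho)\ell_j|\le4v+\sum_jg_j|\ell_j-\ell(G)|\le6v+C\gamma G.$$
- For $\mathsf h$, removing node $j$ changes $\pi_0$ by at most $g_j$. The error is at most $\sum_jh_jg_j\le v$.

Next consider delivered fallback packets. The true probability of $(\mathsf a,1)$ is $a_j$ times the probability that the other nodes have no plan $\mathsf a$ or $\mathsf h$ and at least one plan $\mathsf b$. The reference value is $a_j$ times $(1-\rho)\ell_j\hat p_{\mathsf a}$. For $(\mathsf h,1)$ the number of plans $\mathsf b$ must instead differ from one, and the reference value is $h_j$ times $(1-\rho)\hat p_{\mathsf h}$.

Each node $i$ can be coupled with three independent Poisson counts of means $a_i,b_i,h_i$, with failure probability at most $r_i^2$. As $r_j\le\sqrt v$, the two true factors are within $v+\sqrt v+6\gamma$ of $(1-s(\hat G))\ell(\hat G)\hat p_{\mathsf a}$ and $(1-s(\hat G))\hat p_{\mathsf h}$, respectively. If $v\le\frac14$, then $\ell_j=\ell(\hat G)$, so the true and reference factors differ by at most $C(\sqrt v+\gamma)$. For $v>\frac14$ this bound is trivial.

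All four factors are also at most $Ce^{-A-H}$. Taking the geometric mean of the two bounds, the total error is at most
$$C(A+H)e^{-(A+H)/2}(\sqrt v+\gamma)^{1/2}\le C(v^{1/4}+\sqrt\gamma).$$
Undelivered outcomes follow by subtraction. This proves (7), and so $\langle e_t\rangle\le C\sqrt\gamma+o(1)$.

**Proof of (4).** Take $\mu$ from Lemma 2, and let $E_t$ be the energy spent in round $t$. Each packet contributes $\varphi(p_{j,t})-\mu\le F(p_{j,t})$ to $\sum_j\varphi(p_{j,t})-\mu E_t/M$, and each probe contributes $-\mu/M$. The conditional mean of this quantity is therefore at most
$$e_t+\rho(1-\mu)+(1-\rho)\Big[\sum_j\ell_ja_jF(\hat p_{\mathsf a})+HF(\hat p_{\mathsf h})\Big]-\mu G/M.$$
The bracket is at most $2(A+H)e^{-A-H}\le1$. Also $|\rho-s(\hat G)|\le v+4\gamma$ and $\sum_j\ell_ja_j\le\hat A\ell(\hat G)+2v$. Lemma 3 at the rounded loads now gives
$$\mathbb E\Big[\sum_j\varphi(p_{j,t})-\mu E_t/M\Big]\le\Psi(\mu)+\mathbb Ee_t+C(\mathbb Ev_t+\gamma).\tag{8}$$
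Since $\langle E_t\rangle\le n\xi$, Lemma 2 yields (4). ∎

## Appendix C

We prove (5) in three steps. Entropy, in nats, is written $\mathrm{Ent}$.

**Step 1: the sequence $U$ reveals little about past actions.** Let $I_t=I(X^{t-1};U_t\mid U^{t-1})$. We show that
$$\langle I_t\rangle\le C\sqrt\gamma+o(1).\tag{9}$$

Let $\mathcal P_t=(U^{t-1},\theta_t)$, $K=\hat A_t/\gamma$ and $J_t=\sum_jI(\omega_j;K\mid\mathcal P_t)$. The seeds are independent of each other and of the $\theta_t$. Hence
$$\sum_{t\le T}J_t\le\sum_jI(\omega_j;U^T)\le I(\omega_1,\dots,\omega_n;U^T)\le\sum_{t\le T}\mathrm{Ent}(\hat A_t,\hat B_t,\hat H_t,Y_t).$$
A nonnegative integer variable with mean $z$ has entropy at most $1+\ln(1+z)$. So $\langle J_t\rangle=O(1)$ for fixed $\gamma$.

Let $A'$ be a conditionally independent copy of $A_t$ given $U^{t-1}$, and let $K'$ be obtained from it with the same $\theta_t$. Put $f(k)=\mathbb E[\operatorname{sgn}(k-K')\mid\mathcal P_t]$. Then $|f|\le1$ and $\mathbb E[f(K)\mid\mathcal P_t]=0$. Rounding is monotone, and $a_{j,t}$ is a function of $(\omega_j,Y^{t-1})$. Therefore
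$$\begin{aligned}\mathbb E\big[|A_t-A'|\,\mathbb 1\{K\ne K'\}\big]&=2\,\mathbb E[A_tf(K)]\\&=2\sum_j\mathbb E\big[a_{j,t}\,\mathbb E[f(K)\mid\mathcal P_t,\omega_j]\big]\\&\le2\sqrt{2J_t\,\mathbb Ev_t},\end{aligned}$$
by the Cauchy–Schwarz and Pinsker inequalities.

Given $A_t$ and $A'$, the roundings differ with probability at most $|A_t-A'|/\gamma+1/n$. So for every $d>0$,
$$\varepsilon_t:=\mathbb P(K\ne K')\le\frac d\gamma+\frac1n+\frac2d\sqrt{2J_t\,\mathbb Ev_t}.$$
Since $\langle v_t\rangle\to0$, we get $\langle\varepsilon_t\rangle\to0$. With $h_2$ the binary entropy,
$$\mathrm{Ent}(K\mid\mathcal P_t)\le\mathrm{Ent}(K\mid K')\le h_2(\varepsilon_t)+\varepsilon_t\Big(1+\ln\Big(1+\frac{\mathbb EK}{\varepsilon_t}\Big)\Big)\le3\sqrt{\varepsilon_t}+\sqrt{\varepsilon_t\mathbb EK}.$$
The time average of the right side is $o(1)$. The same argument applies to $\hat B_t$ and $\hat H_t$, and $\theta_t$ contributes nothing to $I_t$.

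It remains to treat $Y_t$. Let $\bar\rho$ be the conditional mean of $\rho$ given $\mathcal P_t$ and the rounded loads. Then
$$\mathbb E|\rho-\bar\rho|\le2\,\mathbb E|\rho-s(\hat G)|\le2\,\mathbb Ev_t+8\gamma.$$
The contribution of $Y_t$ is $\mathbb E[h_2(\bar\rho)-h_2(\rho)]\le2\sqrt{\mathbb E|\rho-\bar\rho|}$. This proves (9).

**Step 2: the age difference as a sum of increments.** For a block, let
$$\Phi_j=N^{-2}\sum_t(\beta_{j,t}-\alpha_{j,t})\in[-1,1].$$
Fix a horizon $T$ divisible by $N$ and a sequence $u=u^T$. Let $V_{j,t}$ be the expectation of $\Phi_j$ when node $j$'s outcomes up to round $t$ are given and its later outcomes follow the reference chain for $u$.

In that chain, delivery indicators never affect later actions. Given all actions, they are thus independent with means $p_{j,t}$, so $\alpha_{j,t}$ has conditional mean $\beta_{j,t}$. Hence $V_j=0$ at the start of the block, while $V_j=\Phi_j$ at its end. The increments have the form
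$$D_t(u):=\sum_j(V_{j,t}-V_{j,t-1})=\sum_{j,\zeta}\big(\mathbb 1\{\zeta_{j,t}=\zeta\}-k_j(\zeta)\big)c_j(\zeta).\tag{10}$$
Here $c_j(\zeta)$ is the value of $V_{j,t}$ after outcome $\zeta$ minus its value after the idle outcome. It is determined by $u$ and $X^{t-1}$, and $|c_j(\zeta)|\le2$. In the real network, the sum of all $\Phi_j$ over nodes and blocks is $\sum_tD_t(U^T)$.

For $0<\lambda\le1$, let $m_t$ be the supremum of $\ln\mathbb E[e^{\lambda D}\mid X^{t-1},U^t]$ over all sums $D$ of the form (10) with coefficients bounded by $2$. We claim that
$$\mathbb E[m_t\mid X^{t-1},\theta_t]\le2\lambda e_t+C\lambda^2(1+\Lambda_t).\tag{11}$$

Condition on $X^{t-1}$ and $\theta_t$. Let $D'$ be $\sum_jc_j(\text{plan of }j,0)$ minus its mean, with $c_j=0$ for an idle plan. Its terms are independent and bounded, with total variance at most $4\Lambda$. Hence $\mathbb Ee^{\pm\lambda D'}\le e^{C\lambda^2\Lambda}$.

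If $Y_t=1$, then $|D|\le4$. If $Y_t=0$, then $D-D'$ has three sources, each bounded by a constant:

- there is at most one real delivery;
- the total reference probability of deliveries is at most $2(A+H)e^{-A-H}$;
- the factors $\ell_j$ contribute at most $2\hat G|\ell(\hat G)-1|=2\hat G|\hat G-1|/(e^{\hat G}-\hat G)$.

So $|D|\le|D'|+C$ in both cases. For each $y$ and every $\lambda\in(0,1]$, it follows that
$$\pi_y\,\mathbb E[e^{\lambda|D|}\mid Y_t=y]\le Ce^{C\lambda^2\Lambda}.\tag{12}$$

Put $\lambda_0=(1+\Lambda)^{-1/2}$. If $\lambda\ge\lambda_0$, then (12) and $\pi_y\ln(1/\pi_y)\le1$ give
$$\pi_y\ln\mathbb E[e^{\lambda D}\mid y]\le C+C\lambda^2\Lambda\le C\lambda^2(1+\Lambda).$$
If $\lambda<\lambda_0$, use $e^{\lambda D}\le1+\lambda D+(\lambda/\lambda_0)^2e^{\lambda_0|D|}$ and (12) at $\lambda_0$. This gives
$$\pi_y\ln\mathbb E[e^{\lambda D}\mid y]\le\lambda\pi_y\mathbb E[D\mid y]+C\lambda^2(1+\Lambda).$$
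The first term is at most $2\lambda$ times the part of $e_t$ with $y(\zeta)=y$. Summing over $y$ proves (11).

**Step 3: change of measure.** The coefficients of $D_t(U^T)$ depend on future values of $U$, and (9) controls the resulting bias. Let $P$ be the law of $(X^T,U^T)$. On its support define
$$Q(x^T,u^T)=\prod_tP(u_t\mid u^{t-1})\,P(x_t\mid x^{t-1},u^t).$$
The chain rule gives $\mathbb E\ln(P/Q)=\sum_tI_t$. Fix $u$, sum over $x_T,x_{T-1},\dots,x_1$ in turn using the definition of $m_t$, and then sum over $u$. This yields
$$\sum_{x^T,u}Q(x^T,u)\exp\sum_t\big(\lambda D_t(u)-m_t\big)\le1.$$
Jensen's inequality under $P$ now gives
$$\lambda\,\mathbb E\sum_tD_t(U^T)\le\sum_t(\mathbb Em_t+I_t).$$
Choose $\lambda=\gamma^{1/4}$. By (7), (9) and (11),
$$\limsup_T\frac1T\,\mathbb E\sum_tD_t(U^T)\le C\gamma^{1/4}+o(1).$$
Multiplying by $N^2/n=L^2n$ proves (5). ∎

## Appendix D

We prove Lemma 5. Implied constants may depend on $G,H,M$ and $\epsilon$. Access probabilities are at most $e/(\epsilon m)$, and $O(m)$ nodes are awake on average, so NPC is a contention protocol. We first analyze the *ideal* system, which ignores the battery rule and therefore has i.i.d. epochs.

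**One window.** By Chernoff's bound, except with probability $O(n^{-10})$, every window of an epoch has $(s+o(1))m$ probers and $((1-s)H+o(1))m$ fallback nodes. An epoch has $\Theta(n^{3/2})$ rounds, so the exception is negligible for both age and energy. Condition on such a draw of roles and phases. The windows are then independent.

At time $\tau=i/m$ of a window, let $my_1$ probers and $my_2$ fallback nodes still be waiting. The loads are
$$g=\frac{e^Gy_1}{1-\tau},\qquad h=\frac{y_2}{(1-s)(1-\tau)}.$$
In one round the two counts fall by $s(g)+O(1/m)$ and $(1-s(g))h+O(1/m)$ in expectation, with bounded variances. This drift is Lipschitz for $\tau\le1-\epsilon$. The corresponding differential equation has the solution $(y_1,y_2)=(1-\tau)(s,(1-s)H)$, along which $g=G$ and $h=H$.

Doob's inequality bounds the martingale part of $(y_1,y_2)$ by $O(m^{-1/2})$ in mean, uniformly in $\tau$. By Grönwall's inequality, the loads converge uniformly in mean to $G$ and $H$. Symmetry within each role then gives the delivery probability of an awake node:

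- $1-\epsilon+o(1)$ for a prober;
- $(1-\epsilon)e^{-H}+o(1)$ for a fallback node.

The mean energy spent by the network per round is $(1-\epsilon)\mathcal E(G,H)+o(1)$.

**Age.** Suppose a node wakes every $\mathsf T$ rounds and succeeds independently each time with probability at least $\pi$. Reset its age at the start of the epoch. At any time, the expected number of failed windows since its last success or reset is at most $(1-\pi)/\pi$. So its mean age over the epoch is at most
$$\frac{\mathsf T}2+\frac{\mathsf T(1-\pi)}\pi+O(m)=\frac{\mathsf T}{2\varphi(\pi)}+O(m).$$
In both roles, $\mathsf T\sim n\varphi(p)/R$ and $\pi\to(1-\epsilon)p$, where $p=1$ or $p=e^{-H}$. Since $\varphi(p)/\varphi((1-\epsilon)p)\le(1+\epsilon)/(1-\epsilon)$, the reset age obeys the claimed bound.

The reset age at the end of an epoch has mean $O(n)$, and an epoch contains a delivery of the node with probability at least $\frac12$. So the age inherited from earlier epochs has mean $O(n)$. It is independent of the current epoch, and it persists for $O(n)$ rounds of that epoch in expectation. It thus adds $O(n^2/n^{3/2})=o(n)$ to the average. The ergodic theorem turns these expectations into almost sure time averages.

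**Energy.** Fix a large $n$. In the ideal system, each node spends less than $\xi$ per round on average, by symmetry. Its net gain per epoch is bounded and i.i.d., with positive mean. Hence there is a level $b_0$ with the following property: if all batteries exceed $b_0$ at the start of an epoch, then with probability at least $\frac12$ none ever falls below $M+1$.

From any state of the real system, there is a probability bounded away from zero that all nodes idle and harvest until such an epoch starts. So, given any past, the probability that the battery rule intervenes only finitely often is bounded away from zero. By Lévy's zero–one law, this event has probability one. Run with the same coins, the real and ideal systems then agree from some epoch on, and they have the same $\bar\Delta$. ∎

## Appendix E

We show that the schemes of [1] are contention protocols when $x<\infty$. In these schemes a node is *active* if it holds at least $M+1$ units. An active node probes with probability $q$, and chooses a non-idle plan with a fixed total probability $r\ge q$.

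Given the batteries and the past, a non-idle plan leads to a non-idle action with probability at least $\frac12$. For $q\ge\frac12$ this holds because $q/r\ge\frac12$. For $q<\frac12$ it holds because $kq(1-q)^{k-1}\le\frac12$ for every number $k$ of other active nodes. Each non-idle action costs at least one unit. So a node makes non-idle plans at rate at most $2\xi$, and it is active for a fraction at most $2\xi/r$ of the time. Therefore $\langle\Lambda_t\rangle\le2n\xi$ and $\langle v_t\rangle\le2n\xi r$. This settles the case $r\le\sqrt\xi$.

Now let $r>\sqrt\xi$. Cut time into intervals of length $\tau=\lceil\xi^{-3/4}\rceil$ with a uniformly random offset. Condition also on the offset and on node $j$'s battery at the start of the current interval. This replaces $r_{j,t}$ by a variable $r'_{j,t}$ whose second moment is at least as large.

Call a round *good* if the node began the interval inactive and has not yet acted in it. Having no energy arrival is consistent with this history, so the conditional probability of an arrival is at most its prior probability. Hence $r'_{j,t}\le\tau\xi$ in good rounds.

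A non-idle plan in any other round belongs to a run of active rounds that ends at the next non-idle action. Each run contains at most two non-idle plans in expectation, and it starts in one of three ways.

- The node is active at the start of an interval. This has rate at most $2\xi/(r\tau)$.
- An action leaves the node active. Each such action can be charged to a distinct arrival in an active round, so the rate is at most $2\xi^2/r$.
- Energy arrives within $\tau$ rounds after an action. This has rate at most $\tau\xi^2$.

All three rates are $O(\xi^{5/4})$. Since $\mathbb E(r'_{j,t})^2=\mathbb E[r'_{j,t}\mathbb 1\{\text{the plan is not idle}\}]$, we obtain
$$\langle v_t\rangle\le n\big(2\tau\xi^2+O(\xi^{5/4})\big)\to0.\qquad∎$$
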